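# Sample size determination for high-dimensional correlation tests when only a fraction of the entries is measured

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we test the correlation between a scalar and a $p$-dimensional vector when the scalar is recorded for all $n$ samples, but only a fixed fraction $f$ of the $np$ entries of the vectors can be measured. The entries may be selected sequentially. We work in a linear model with normal errors and a symmetric scalar of known shape. Let $C$ be the leading term of the complete-data sample size of Yata and Aoshima (2013) for standardized variables, and let $p\to\infty$ and $C\to\infty$. Under their trace condition, we construct a test that attains prespecified size and power with asymptotically $C/\sqrt{e(f)}$ samples. Here, $3e(f)$ is the largest fourth moment of a Brownian motion stopped under a cost constraint. When the errors are independent, we prove that no procedure can use asymptotically fewer samples, and we also find the exact sample size of one-stage designs. In that case sequential selection lowers the sample size for every $f<1$, by a factor of at most $\sqrt2+\sqrt3$, and this constant is best possible. For a normal scalar, 4% more samples allow half of the entries to be left unmeasured.

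*Keywords:* Cross-data-matrix methodology; HDLSS; Minimax power; Optimal stopping; Selective genotyping.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) studies, a scalar such as a phenotype is often cheap to record, while each coordinate of the accompanying vector has to be assayed. Yata and Aoshima [13] tested the correlation between the two by extending the cross-data-matrix (CDM) methodology of [12]. They also determined a sample size that gives prespecified size and power. See Zhong and Chen [15] for a related regression test, and Yata and Aoshima [14] for correlations between two vectors. These procedures measure every entry. In the examples of [13] with $p=1000$, that means 42,000 to 78,000 measurements. We ask how many samples are required if only a given fraction of the entries is measured.

Two ways of saving measurements have been studied. One is to measure the samples whose scalars are extreme. Lander and Botstein [8] and Darvasi and Soller [3] evaluated this selective genotyping for the test of one locus. The other is to stop measuring variables that look unpromising, as in the two-stage designs of Satagopan et al. [11]. Haupt et al. [5] and Castro [1] obtained the limits of adaptive sensing for sparse means, Castro et al. [2] treated small sets of correlated coordinates, and Jamieson et al. [7] treated rare biased coins. Those limits concern sparse or rare signals under a bound on the total effort. Here the number of samples is bounded as well, and the signal may be spread over all the coordinates. For complete data, the sharp minimax theory of such alternatives is classical; see Ingster and Suslina [6]. We know of no earlier sharp result under both constraints.

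Let $(\boldsymbol x_j^T,x_{j(*)})^T$, $j=1,\dots,n$, be i.i.d., with $\boldsymbol x_j=(x_{1j},\dots,x_{pj})^T$. Let $y_j=(x_{j(*)}-\mu_*)/\sigma_*$ be the standardized scalar. We consider the model
$$x_{ij}=\mu_i+\omega_i(\theta_iy_j+\varepsilon_{ij}),\qquad(\varepsilon_{1j},\dots,\varepsilon_{pj})^T\sim N_p(\boldsymbol 0,\boldsymbol R),\tag{1}$$
where the errors are independent of $y_j$ and $\boldsymbol R$ is a correlation matrix. The parameters $\mu_*$, $\sigma_*>0$, $\mu_i$, $\omega_i>0$, $\theta_i$ and $\boldsymbol R$ are unknown. The correlation between $x_{ij}$ and $x_{j(*)}$ is $\rho_i=\theta_i/(1+\theta_i^2)^{1/2}$. We test
$$H_0:\boldsymbol\rho=\boldsymbol 0\quad\text{vs.}\quad H_1:\|\boldsymbol\rho\|^2/p\ge\Delta_L.\tag{2}$$
Fix $\alpha,\beta\in(0,1/2)$. We call a sequence of tests *accurate* if, as $p\to\infty$, the upper limit of its size is at most $\alpha$ and the lower limit of its minimum power over $H_1$ is at least $1-\beta$. Let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$, and put
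$$C=\frac{(z_\alpha+z_\beta)\sqrt{2\,\mathrm{tr}(\boldsymbol R^2)}}{p\Delta_L}.\tag{3}$$
We use the following assumptions.

**(A-i)** The distribution of $y_j$ is fixed, known and symmetric, with variance one and no atom at zero.

**(A-ii)** $\mathrm{tr}(\boldsymbol R^4)/\mathrm{tr}(\boldsymbol R^2)^2\to0$ as $p\to\infty$.

**(A-iii)** $C\to\infty$ as $p\to\infty$.

**Remark 1.** When the $p$ variables have unit variances, $\|\boldsymbol\rho\|^2/p$ is the contribution ratio of [13]. Under $H_0$, (3) is then the leading term of their sample size, and (A-ii) and (A-iii) are their conditions on the covariance matrix and on $\Delta_L$. Model (1) includes every nonsingular normal population and balanced two-group comparisons. It does not include the non-normal errors allowed in [13].

Fix $f\in(0,1]$. An *$f$-procedure* observes all the scalars, reads at most $fnp$ of the entries $x_{ij}$ one at a time, and then decides (2). Each choice may depend on the scalars, the entries already read, and independent randomization. The procedure is *one-stage* if its choices do not depend on the entries.

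In Section 2, we introduce an efficiency curve and a stopped CDM statistic. In Section 3, we determine the sample size and prove its optimality for independent errors. In Section 4, we compare sequential and one-stage designs. The proofs are in the Appendix.

## 2. Test of correlations from a fraction of the entries

### 2.1. Efficiency curve

Let $Q(s)$ be the upper $s$ quantile of $|y_j|$, and let
$$J(f)=\int_0^fQ(s)^2\,ds,\qquad q=J^{-1}.$$
Thus $J(f)$ is the share of the information on a slope that is carried by the most extreme fraction $f$ of the samples, as in [3, 8]. Under (A-i), $J$ is a concave increasing bijection of $[0,1]$.

Let $B$ be a standard Brownian motion. We define
$$e(f)=\sup\Big\{\tfrac13E\{B(\tau)^4\}:\ \tau\le1,\ E\{q(\tau)\}\le f\Big\},\tag{4}$$
where $\tau$ ranges over stopping times, with independent randomization at time zero allowed. By Itô's formula,
$$\tfrac13E\{B(\tau)^4\}=2E\int_0^\tau B(t)^2\,dt.\tag{5}$$
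Randomization makes $e$ concave. It is also nondecreasing, with $e(0)=0$ and $e(1)=1$.

### 2.2. Stopped CDM statistic

Fix an integer $L>2/f$ and let $m=\lfloor n/(2L)\rfloor$. For $k=1,\dots,L$, let block $k$ consist of the $2m$ samples whose scalars have ranks $(k-1)m+1,\dots,km$ from the top or from the bottom. Put $s_k=J(k/L)$ and $h_k=s_k-s_{k-1}$.

Let $t_{ik}$ be Student's statistic for the slope in the regression, with intercept, of $x_{ij}$ on $x_{j(*)}$ within block $k$. We set $t_{ik}=0$ if the scalars in the block coincide. Write
$$\xi_{ik}=h_k^{1/2}t_{ik},\qquad S_{ik}=\xi_{i1}+\dots+\xi_{ik}.$$
Given boundaries $b_1,\dots,b_{L-1}\in[0,\infty)$, we measure variable $i$ block by block up to
$$N_i=\min\{k<L:|S_{ik}|<b_k\},\tag{6}$$
with $N_i=L$ if there is no such $k$. The test statistic is
$$T=\sum_{i=1}^pH_i,\qquad H_i=\sum_{k\ne l\le N_i}\xi_{ik}\xi_{il}=2\sum_{k=2}^L1\{N_i\ge k\}S_{i,k-1}\xi_{ik}.\tag{7}$$
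As in the CDM methodology, only estimates from different blocks are multiplied. The last form in (7) shows that $E(T)=0$ exactly under $H_0$ when $m\ge2$, in spite of the stopping.

### 2.3. Choice of the boundaries

Let $Z\sim N(0,1)$ and $c\ge0$. Starting from $V_L=0$, define for $k=L-1,\dots,1$
$$U_k(x)=2h_{k+1}x^2-c/L+E\{V_{k+1}(x+h_{k+1}^{1/2}Z)\},\qquad V_k=\max(U_k,0),$$
and let $b_k=\min\{x\ge0:U_k(x)\ge0\}$. Let $N$ be given by (6) with $B(s_k)$ in place of $S_{ik}$, and put
$$\gamma=2\sum_{k=2}^Lh_kE\{B(s_{k-1})^2;\,N\ge k\}.\tag{8}$$

**Proposition 2.1.** *Under (A-i), there is $c\ge0$ such that $E(N)/L=f-1/L$. For this choice, $\gamma>0$ and*
$$\gamma\ge\Big(1-\frac2{fL}\Big)e(f)-J(1/L).$$

We use these boundaries from now on.

## 3. Sample size determination

### 3.1. A sufficient sample size

With a threshold of the form used in [13], we test (2) by
$$\text{rejecting }H_0\iff T>\frac{\gamma np\Delta_Lz_\alpha}{z_\alpha+z_\beta}\quad\text{or rule (6) calls for more than }fnp\text{ entries}.\tag{9}$$
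In the second case we stop before the budget is exceeded, so (9) is an $f$-procedure.

**Theorem 3.1.** *Assume (1) and (A-i) to (A-iii), and fix $f$ and $L$. If $n\ge C/\sqrt\gamma$, the test (9) is accurate. Hence, for every $\epsilon>0$, an accurate $f$-procedure exists when*
$$n\ge(1+\epsilon)\,C/\sqrt{e(f)}.$$

**Remark 2.** Stopping treats strong and weak correlations differently, so the mean of $T$ is not a function of $\|\boldsymbol\rho\|$. The key step is Lemma A.1. It shows that, per unit of squared signal, the weakest correlations contribute least. One set of boundaries therefore serves all of $H_1$, dense or sparse.

**Remark 3.** The test (9) does not use $\boldsymbol R$. The choice of $n$ needs $\mathrm{tr}(\boldsymbol R^2)$ or an upper bound for it, as in Theorem 3.1 of [13]. We do not treat its estimation from a pilot sample.

### 3.2. Optimality

The next bound covers every way of choosing entries, including those that return to a variable or use one variable to guide the measurement of another. Let $\Phi$ be the standard normal distribution function.

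**Theorem 3.2.** *Assume (1), (A-i) and $\boldsymbol R=\boldsymbol I_p$. Let $p,n\to\infty$ with $n\Delta_L\sqrt{p/2}\to w\in[0,\infty)$. Every sequence of $f$-procedures with size at most $\alpha+o(1)$ satisfies*
$$\limsup\ \inf_{H_1}\ \mathrm{power}\le\Phi\big(w\sqrt{e(f)}-z_\alpha\big).$$
*This holds even if $\mu_*,\sigma_*,\mu_i$ and $\omega_i$ are known.*

**Corollary 3.1.** *Assume (1), (A-i), (A-iii) and $\boldsymbol R=\boldsymbol I_p$. For every $\epsilon\in(0,1)$, accurate $f$-procedures exist if $n\ge(1+\epsilon)C/\sqrt{e(f)}$, and do not exist if $n\le(1-\epsilon)C/\sqrt{e(f)}$.*

Thus $e(f)$ is the largest efficiency that can be guaranteed for all $\boldsymbol R$ satisfying (A-ii). We do not claim necessity for each dependent $\boldsymbol R$.

## 4. Comparison with one-stage designs

### 4.1. Sample size of one-stage designs

Let $e_0$ be the least concave majorant of $J^2$ on $[0,1]$. Equivalently, $e_0$ is given by (4) with $\tau$ independent of $B$, and the supremum is then attained by a $\tau$ with at most two values and $E\{q(\tau)\}=f$.

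**Theorem 4.1.** *For one-stage $f$-procedures, Theorem 3.2 and Corollary 3.1 hold with $e_0(f)$ in place of $e(f)$.*

**Theorem 4.2.** *Under (A-i), for $0<f<1$,*
$$e_0(f)<e(f)\le(5+2\sqrt6)\,e_0(f).$$
*If $P(|y_j|>x)=1/(4x^4)$ for $x\ge2^{-1/2}$, then $e(f)/e_0(f)\to5+2\sqrt6$ as $f\to0$.*

Since $5+2\sqrt6=(\sqrt2+\sqrt3)^2$, sequential selection divides the sample size for independent errors by a factor in $(1,\sqrt2+\sqrt3\,]$.

**Remark 4.** By concavity, $e(f)/f$ increases to a limit $\kappa$ as $f\to0$. By Theorem 4.2, $\kappa$ is finite if and only if $\sup_fJ(f)^2/f<\infty$, that is, $\sup_xx^4P(|y_j|>x)<\infty$. At $n=C/\sqrt{e(f)}$, the product of the numbers of samples and of measurements is $C^2pf/e(f)$, which then tends to $C^2p/\kappa$. So, for small $f$, halving the measurements requires about twice the samples.

### 4.2. A normal scalar

Let $y_j\sim N(0,1)$ with density $\varphi$, and write $z=z_{f/2}$. Then $J(f)=f+2z\varphi(z)$ and $J'(f)=z^2$. The ratio $J(f)^2/f$ is largest at the unique root of
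$$E(y_j^2\mid|y_j|>z)=2z^2,$$
namely $z\approx1.266$, or $f_0\approx0.206$. Also, $(J^2)''=2z\{z^3-J/\varphi(z)\}<0$ for $0<z\le\sqrt2$. Hence $e_0(f)=J(f)^2$ for $f\ge f_0$, and $e_0(f)\approx2.11f$ for $f\le f_0$. On a small budget, a one-stage design should therefore keep about the top and bottom tenths of the samples and thin the variables.

A lower bound for $e(f)$ follows by stopping at $t_1=J(f_1)$, unless $|B(t_1)|>z_{r/2}\sqrt{t_1}$, in which case we stop at $t_2=J(f_2)$. By (5),
$$e\big(f_1+r(f_2-f_1)\big)\ge t_1^2+2t_1(t_2-t_1)J(r)+r(t_2-t_1)^2.\tag{10}$$
Table 1 evaluates (10). Its last two columns are the asymptotically sufficient values given by Theorem 3.1; they are not simulation results.

**Table 1.** Samples and measurements relative to the complete-data design.

| $f$ | $e_0(f)$ | $(f_1,f_2,r)$ | Bound (10) | $n/C$ | Measurements$/(Cp)$ |
|---|---|---|---|---|---|
| 0.50 | 0.862 | (0.30, 0.70, 0.50) | 0.928 | 1.04 | 0.52 |
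| 0.20 | 0.422 | (0.10, 0.50, 0.25) | 0.564 | 1.33 | 0.27 |
| 0.05 | 0.106 | (0.02, 0.32, 0.10) | 0.148 | 2.60 | 0.13 |

## Appendix A.

Throughout, $\lambda_1$ is the largest eigenvalue of $\boldsymbol R$, $\eta=\mathrm{tr}(\boldsymbol R^2)^{1/2}$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The letter $K$ denotes constants free of $n$, $p$ and the $\theta_i$. Under (A-ii), $\lambda_1=o(\eta)$. Since $\eta^2\le\lambda_1p$, we also have $\eta=o(p)$.

**Proof of Proposition 2.1.** By backward induction, $U_k$ is even, convex, unbounded, strictly increasing in $|x|$, and continuous in $(x,c)$. So $b_k$ is finite and continuous in $c$, and $E(N)$ is continuous in $c$. We have $N=L$ when $c=0$, and $E(N)\to1$ as $c\to\infty$. Since $1/L<f-1/L<1$, the required $c$ exists. Since $P(N\ge2)>0$, we have $\gamma>0$.

Write $\gamma(N')$ for (8) with another stopping index $N'$. The recursion is the dynamic programming equation for maximizing $\gamma(N')-cE(N')/L$. Hence $\gamma\ge\gamma(N')$ whenever $E(N')\le E(N)$.

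Take a stopping time $\tau\le1$ with $E\{q(\tau)\}\le f-2/L$, and let $N'=\max\{1,\lceil Lq(\tau)\rceil\}$. Then $N'$ is a stopping index, $E(N')\le E(N)$ and $s_{N'}\ge\tau$. Therefore
$$\gamma(N')=2E\int_0^{s_{N'}}B(t)^2dt-\sum_{k=1}^Lh_k^2P(N'\ge k)\ge\tfrac13E\{B(\tau)^4\}-h_1,$$
where we used $h_k\le h_1=J(1/L)$ and $\sum h_k=1$. Finally, $e(f-2/L)\ge\{1-2/(fL)\}e(f)$ by concavity. □

**Lemma A.1.** *Let $E_a$ refer to $S_k=B(s_k)+as_k$, with $N$ given by (6). For $a>0$ and $k<L$,*
$$E_a(S_k;N>k)\ge aE_0(S_k^2;N>k).$$

**Proof of Lemma A.1.** Let $g_k(x)=P_0(N>k\mid|S_k|=x)$. We first show that $g_k$ is nondecreasing. We have $g_1(x)=1\{x\ge b_1\}$. By the Markov property of $|S_k|$,
$$g_k(x)=1\{x\ge b_k\}\,E_0\{g_{k-1}(|S_{k-1}|)\mid|S_k|=x\}.$$
The conditional density of $|S_{k-1}|$ at $r$ is proportional to a function of $r$ times $\cosh(rx/h_k)$. This family has a monotone likelihood ratio in $x$, so the claim follows by induction.

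Let $\ell(x)=e^{-a^2s_k/2}\sinh(ax)/(ax)$, which increases in $|x|$. A change of measure and symmetry give
$$E_a(S_k;N>k)=aE_0\{S_k^2\,g_k(|S_k|)\,\ell(S_k)\}.$$
Without the restriction on $N$, the same computation gives $E_0\{S_k^2\ell(S_k)\}=s_k$. Thus $\ell$ has mean one under the probability measure $(S_k^2/s_k)\,dP_0$. Two nondecreasing functions of $|S_k|$ are nonnegatively correlated under that measure, which proves the inequality. □

The next two lemmas are standard consequences of Hermite expansions. In both, $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_p$ are jointly normal centered vectors with $E(\boldsymbol\zeta_i\boldsymbol\zeta_{i'}^T)=R_{ii'}\boldsymbol I$.

**Lemma A.2.** *Let $F_i=F_i(\boldsymbol\zeta_i)$ be centered and square integrable. Then $\mathrm{Var}(\sum F_i)\le\lambda_1\sum\|F_i\|_2^2$. If each $F_i$ is uncorrelated with $\boldsymbol\zeta_i$, then also $\mathrm{Var}(\sum F_i)\le\eta^2\max\|F_i\|_2^2$.*

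**Proof of Lemma A.2.** Let $F_i^{(l)}$ be the Hermite component of degree $l$. Then
$$E(F_iF_{i'})=\sum_{l\ge1}R_{ii'}^l\langle F_i^{(l)},F_{i'}^{(l)}\rangle,$$
with the inner product taken under the standard normal law. By Schur's inequality, each entrywise power $\boldsymbol R^{\circ l}$ has largest eigenvalue at most $\lambda_1$. This gives the first bound. In the second case the term $l=1$ vanishes, so $|E(F_iF_{i'})|\le R_{ii'}^2\|F_i\|_2\|F_{i'}\|_2$. □

**Lemma A.3.** *Let the dimension of $\boldsymbol\zeta_i$ be fixed, and let $g$ be a fixed, even, centered, square integrable function. Under (A-ii), every subsequence has a further subsequence along which $\eta^{-1}\sum g(\boldsymbol\zeta_i)$ converges to a centered normal law with variance at most $\|g\|_2^2$.*

**Proof of Lemma A.3.** We use Theorem 6.3.1 of Nourdin and Peccati [9]. It gives asymptotic normality of Wiener chaos expansions if the variances of the components converge and have uniformly small tails, and if all contractions of order $1\le r<l$ of the $l$th kernel tend to zero.

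Only degrees $l\ge2$ occur. By Lemma A.2, the $l$th variance is at most $\|g^{(l)}\|_2^2$, which is summable and free of $p$. Pass to a subsequence along which all these variances converge.

Choose unit vectors with $\boldsymbol w_i^T\boldsymbol w_{i'}=R_{ii'}$. The $l$th kernel is the tensor product of $\eta^{-1}\sum\boldsymbol w_i^{\otimes l}$ and a fixed tensor. The squared norm of its contraction of order $r$ is therefore a constant times
$$\eta^{-4}\,\mathrm{tr}\{(\boldsymbol R^{\circ r}\boldsymbol R^{\circ(l-r)})^2\}\le\lambda_1^2/\eta^2\to0.\qquad\square$$

We now fix notation for (7). Let $v_k$ be the centered sum of squares of the $y_j$ in block $k$. The empirical quantile function of the $y_j$ converges in $L^2(0,1)$, so symmetry gives $v_k/n\to h_k$ in probability. By the subsequence principle, we may condition on the scalars and treat this convergence as deterministic.

Put $a_i=\sqrt n\,\theta_i$ and $\boldsymbol\zeta_i=(\varepsilon_{i1},\dots,\varepsilon_{in})^T$. Let $\boldsymbol u_k$ be the unit vector formed by the centered $y_j$ of block $k$, and let $Z_{ik}=\boldsymbol u_k^T\boldsymbol\zeta_i$. Then
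$$t_{ik}=\{Z_{ik}+a_i(v_k/n)^{1/2}\}/\chi_{ik},\tag{A.1}$$
where $(2m-2)\chi_{ik}^2$ is chi-square with $2m-2$ degrees of freedom. For each $i$, the $2L$ variables $Z_{ik}$ and $\chi_{ik}$ are independent.

Write $H_i=g(t_{i1},\dots,t_{iL})$. The function $g$ is even and almost everywhere continuous, and $|g(\boldsymbol t)|\le\|\boldsymbol t\|^2$. For $\boldsymbol Z_i=(Z_{i1},\dots,Z_{iL})$, (7) and (8) give $E\{g(\boldsymbol Z_i)\}=0$ and $E\{g(\boldsymbol Z_i)^2\}=2\gamma$.

We can also write $H_i=G(\boldsymbol\zeta_i+a_i\boldsymbol d)$, where $G$ is even and $\boldsymbol d=\sum_k(v_k/n)^{1/2}\boldsymbol u_k$. A shift by $a\boldsymbol d$ has likelihood ratio $\Lambda_a=\exp(a\boldsymbol d^T\boldsymbol\zeta_i-a^2\|\boldsymbol d\|^2/2)$, and $\|\boldsymbol d\|\to1$. For large $n$, $E(H_i^4)\le K(1+a_i^8)$.

**Lemma A.4.** *Assume (A-i) and (A-ii), and let $A=\sum a_i^2$. As $p,n\to\infty$, uniformly in $(a_1,\dots,a_p)$,*
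$$E(T)\ge\{\gamma-o(1)\}A,\qquad\Big\|T-E(T)-\sum_ig(\boldsymbol Z_i)\Big\|_2=o(\eta+A).$$

**Proof of Lemma A.4.** For the mean, we drop the index $i$. By independence of the blocks,
$$E(H)=2\sum_{k=2}^LE(S_{k-1};N\ge k)\,E(\xi_k),\qquad E(\xi_k)=ah_k\{1+o(1)\}.$$
By symmetry, take $a>0$. It suffices to show that the lower limit of $a^{-1}E(S_{k-1};N\ge k)$ is at least $E\{B(s_{k-1})^2;N\ge k\}$, along every sequence of values of $a$ that converges in $[0,\infty]$. There are three cases.

* If the limit is positive and finite, this follows from (A.1), uniform integrability and Lemma A.1.
* If $a\to\infty$, then $P(N=L)\to1$ and the ratio tends to $s_{k-1}=E\{B(s_{k-1})^2\}$.
* If $a\to0$, note that $S_{k-1}1\{N\ge k\}$ has mean zero at $a=0$. So the ratio equals $E_0\{S_{k-1}(\Lambda_a-1)/a;\,N\ge k\}$. Since $(\Lambda_a-1)/a-\boldsymbol d^T\boldsymbol\zeta\to0$ in $L^2$, it tends to $E\{B(s_{k-1})B(1);N\ge k\}=E\{B(s_{k-1})^2;N\ge k\}$.

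For the second claim, let $D_i=H_i-E(H_i)-g(\boldsymbol Z_i)$ and fix $\delta\in(0,1)$. Let $\epsilon_\delta$ denote quantities that tend to zero when $n\to\infty$ and then $\delta\to0$. We divide the indices into three groups.

*Indices with $|a_i|\le\delta$.* Almost everywhere continuity and uniform integrability give $\|D_i\|_2\le\epsilon_\delta$. For a unit vector $\boldsymbol v$, the evenness of $G$ and $g$ gives
$$E(D_i\,\boldsymbol v^T\boldsymbol\zeta_i)=E\{G(\boldsymbol\zeta_i)\,\boldsymbol v^T\boldsymbol\zeta_i\,(\Lambda_{a_i}-1)\}-a_i\,\boldsymbol v^T\boldsymbol d\;E\{G(\boldsymbol\zeta_i)\Lambda_{a_i}\}.$$
By Hölder's inequality, this is at most $K|a_i|$ in absolute value. So the linear Hermite component of $D_i$ has norm at most $K|a_i|$. Apply the first bound of Lemma A.2 to these components and the second bound to the remainders. The sum over this group has norm at most $K(\lambda_1A)^{1/2}+\epsilon_\delta\eta$.

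*Indices with $\delta<|a_i|<1/\delta$.* Here $\|D_i\|_2^2\le K_\delta a_i^2$ for a constant $K_\delta$. By Lemma A.2, the sum has norm at most $(K_\delta\lambda_1A)^{1/2}$.

*Indices with $|a_i|\ge1/\delta$.* As $n,|a_i|\to\infty$, $H_i/a_i^2$ converges in $L^2$ to the constant $\sum_{k\ne l}h_kh_l$. So $\|D_i\|_2\le\epsilon_\delta a_i^2$, and the sum has norm at most $\epsilon_\delta A$.

Since $(\lambda_1A)^{1/2}=o(\eta+A)$, the result follows on letting $\delta\to0$. □

**Proof of Theorem 3.1.** We regard $T$ and the $N_i$ as computed without the budget. Put $T_0=\sum g(\boldsymbol Z_i)$ and $\psi=\gamma np\Delta_L/(z_\alpha+z_\beta)$. The condition on $n$ says that $\psi\ge\sqrt{2\gamma}\,\eta$. By Lemma A.3, all limit laws of $T_0/\psi$ are centered normal with variance at most one.

Under $H_0$, $N_i$ is a bounded even function of $\boldsymbol\zeta_i$, and $E(N_i)/L\to f-1/L$. Lemma A.2 gives $\mathrm{Var}(\sum N_i)\le L^2\eta^2=o(p^2)$. Rule (6) reads at most $(n/L)\sum N_i$ entries, so it exceeds the budget with probability tending to zero. Also, $E(T)=0$, and $T=T_0+o_p(\eta)$ by Lemma A.4. Thus the size is at most $P(T>z_\alpha\psi)+o(1)\le\alpha+o(1)$.

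Under any sequence of alternatives in $H_1$, we have $A\ge n\|\boldsymbol\rho\|^2\ge np\Delta_L$, so $\eta=O(A)$. Lemma A.4 gives
$$T\ge T_0+\{\gamma-o_p(1)\}A\ge T_0+(z_\alpha+z_\beta)\psi\{1-o_p(1)\}.$$
Acceptance requires $T\le z_\alpha\psi$, and hence $T_0/\psi\le-z_\beta+o_p(1)$. Its probability is at most $\beta+o(1)$.

For the last assertion, use Proposition 2.1 to choose $L$ with $\gamma\ge e(f)/(1+\epsilon)^2$. □

**Proof of Theorem 3.2.** Take $\mu_i=0$ and $\omega_i=1$, and let $P_0$ denote the null law. Under $P_1$, let $\theta_i=\pm\theta$ with independent fair signs, where $\theta^2=\Delta_L/(1-\Delta_L)$. Every such vector belongs to $H_1$. Put $Y=\sum y_j^2$ and $a^2=\theta^2Y$. Then $pa^4/2\to w^2$ in probability. We may assume that no entry is read twice.

*Step 1: the likelihood ratio.* Under $P_0$, we generate the entries from one Brownian motion $W$. The scalars and the randomization are independent of $W$ and known at time zero. When $x_{ij}$ is requested, run $W$ for the time $y_j^2/Y$ and return its increment multiplied by $Y^{1/2}/y_j$. Append this piece of path to a path $B_i$.

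Let $\tau_i$ be the length of $B_i$ when the procedure stops. If the unread entries are afterwards generated in the same way, each $B_i$ becomes a Brownian motion on $[0,1]$.

The selection rule is the same under $P_0$ and $P_1$, so it cancels from the likelihood ratio of the observations. By Itô's formula, that ratio is
$$\Lambda=\prod_{i=1}^p\cosh\{aB_i(\tau_i)\}e^{-a^2\tau_i/2}=\exp\big(X-\langle X\rangle/2\big),\qquad X=\sum_i\int_0^{\tau_i}a\tanh(aB_i)\,dB_i.$$
Here $X$ is a stochastic integral with respect to $W$, and its quadratic variation satisfies
$$\langle X\rangle\le a^4\sum_i\int_0^{\tau_i}B_i(t)^2dt.\tag{A.2}$$

*Step 2: the budget.* If $n_i$ entries of variable $i$ are read, then $\tau_i$ is at most the share of $Y$ carried by the $n_i$ largest $y_j^2$. That share is $J(n_i/n)+o_p(1)$, uniformly in $n_i$. Since $q$ is uniformly continuous,
$$p^{-1}\sum_iq(\tau_i)\le f+o_p(1).\tag{A.3}$$

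*Step 3: the quadratic variation.* By concavity, there is $c\ge0$ such that $e(f')\le e(f)+c(f'-f)$ for all $f'\in[0,1]$. Let
$$\Gamma_t=2\int_0^tB(s)^2ds-cq(t).\tag{A.4}$$
By (4) and (5), $E(\Gamma_\tau)\le e(f)-cf$ for every stopping time $\tau\le1$.

We use the dual form of optimal stopping; see Rogers [10]. The Doob–Meyer decomposition of the Snell envelope of $\Gamma$ gives a Brownian martingale $M$, with $M_0=0$, such that almost surely
$$\Gamma_t\le e(f)-cf+M_t\quad\text{for all }t\le1.$$
It is square integrable because $E(\sup_t\Gamma_t^2)<\infty$.

Let $M^{(i)}$ be this martingale computed from $B_i$. By the martingale representation theorem, $\sum_iM^{(i)}_{\tau_i}$ is a stochastic integral with respect to $W$. Its mean square is at most $pE(M_1^2)$, so it is $o_p(p)$. Summing the last inequality over $i$ and using (A.3), we obtain
$$\frac2p\sum_i\int_0^{\tau_i}B_i(t)^2dt\le e(f)+o_p(1).\tag{A.5}$$
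By (A.2), $P_0(\langle X\rangle\le v)\to1$ for every fixed $v>w^2e(f)$.

*Step 4: the power.* Stop the martingale $X$ when its quadratic variation would exceed $v$. If it ends with $\langle X\rangle<v$, add $(v-\langle X\rangle)^{1/2}$ times an independent standard normal variable. By Lévy's theorem, the resulting variable $X'$ is $N(0,v)$ under $P_0$. On $\{\langle X\rangle\le v\}$, averaging $e^{X'-v/2}$ over the added variable gives $\Lambda$.

Let $\mathcal A$ be the event that $H_0$ is accepted and $\langle X\rangle\le v$. Then $P_0(\mathcal A)\ge1-\alpha-o(1)$. By the Neyman–Pearson lemma,
$$P_1(\text{accept})\ge E_0(\Lambda;\mathcal A)=E_0(e^{X'-v/2};\mathcal A)\ge\Phi(z_\alpha-\sqrt v)-o(1).$$
The minimum power is at most the power under $P_1$. Letting $v\downarrow w^2e(f)$ completes the proof. □

**Proof of Corollary 3.1.** Sufficiency is Theorem 3.1, since $\boldsymbol I_p$ satisfies (A-ii). For necessity, additional samples can be ignored, so we may take $n=\lfloor(1-\epsilon)C/\sqrt{e(f)}\rfloor$. Then $w\sqrt{e(f)}=(1-\epsilon)(z_\alpha+z_\beta)$, and the bound of Theorem 3.2 is less than $1-\beta$. □

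**Proof of Theorem 4.1.** In a one-stage procedure, the $\tau_i$ are known at time zero, and the $B_i$ are conditionally independent Brownian motions. So the left side of (A.5) equals $p^{-1}\sum\tau_i^2+o_p(1)$. We have $\tau_i^2\le e_0\{q(\tau_i)\}$. By Jensen's inequality and (A.3), $p^{-1}\sum\tau_i^2\le e_0(f)+o_p(1)$. The rest of the proof of necessity is unchanged.

For sufficiency, let $\tau$ attain $e_0(f-2/L)$. Draw $N_1,\dots,N_p$ independently of each other and of the data, as copies of $N=\max\{1,\lceil Lq(\tau)\rceil\}$. Use (7) and (9) with these $N_i$ and with
$$\gamma=E\sum_{k\ne l\le N}h_kh_l\ge e_0(f-2/L)-h_1.$$
In addition, reject if $\max_i|t_{i1}|>p^{1/5}$. Under $H_0$, this event has probability $O(p^{-1/5})$, by Markov's inequality for the sixth moment. Since $E(N)/L\le f-1/L$, the budget is exceeded with probability tending to zero.

If some $|a_i|>p^{2/9}$, then (A.1) shows that the additional rule rejects with probability tending to one. Suppose instead that all $|a_i|\le p^{2/9}$. Let $H_i^0$ be $H_i$ computed from the same errors with $a_i=0$. By (A.1),
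$$E(H_i)=\{\gamma+o(1)\}a_i^2,\qquad\|H_i-H_i^0\|_2^2\le K(a_i^2+a_i^4).$$
The terms are independent over $i$, so
$$\mathrm{Var}\Big\{\sum(H_i-H_i^0)\Big\}\le Kp^{4/9}A=o\{(\sqrt p+A)^2\}.$$
The $H_i^0$ are i.i.d. and centered, with bounded fourth moments and variance tending to $2\gamma$. Thus $\sum H_i^0/\sqrt{2\gamma p}$ is asymptotically standard normal. The proof of Theorem 3.1 now applies with $T_0=\sum H_i^0$, and we take $L$ large. □

**Proof of Theorem 4.2.** For a bounded stopping time, $E\{B(\tau)^4-6B(\tau)^2\tau+3\tau^2\}=0$. Put $r^2=E\{B(\tau)^4\}/E(\tau^2)$. Schwarz's inequality gives $r^2+3\le6r$, so $r^2/3\le5+2\sqrt6$. If $E\{q(\tau)\}\le f$, then $E(\tau^2)\le e_0(f)$. This proves the upper bound.

Davis [4] proved that $(3+\sqrt6)^2$ is the smallest constant $D$ for which $E\{B(\tau)^4\}\le D\,E(\tau^2)$ holds for all stopping times. By truncation and scaling, it is approached by stopping times $\tau\le1$. For the stated distribution, $J(f)=\sqrt f$, $q(t)=t^2$ and $e_0(f)=f$. For small $f$, use such a $\tau$ with probability $f/E(\tau^2)$, and stop at zero otherwise. This gives $e(f)/f\to5+2\sqrt6$.

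It remains to prove strictness. Suppose that $e(f)=e_0(f)$. Let $\tau$ be independent of $B$, take at most two values, and attain $e_0(f)$. Then $\tau$ maximizes $E(\Gamma_\tau)$ for $\Gamma$ in (A.4). Also, $c>0$, because $e_0(f)<1=e(1)$. Continuing from time $t$ to time $1$ changes $\Gamma$ by the conditional mean
$$2B(t)^2(1-t)+(1-t)^2-c\{1-q(t)\}.\tag{A.6}$$

If $P(\tau=t)>0$ for some $t\in(0,1)$, then (A.6) is positive when $|B(t)|$ is large. Continuing on that part of $\{\tau=t\}$ improves on $\tau$.

Otherwise $\tau\in\{0,1\}$ and $P(\tau=1)=f>0$. Since $q(t)\le t$, (A.6) is negative when $t$ is near one and $|B(t)|$ is small. Stopping at $t$ on that part of $\{\tau=1\}$ improves on $\tau$. Both cases contradict the optimality of $\tau$. □
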